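\documentclass[graybox]{svmult}
\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage{newtxmath}

\newcommand{\T}{^{\intercal}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title*{Can discontinuous interpolation cluster the spectrum of
  two-level DG methods in every dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Clustering the spectrum of two-level DG methods in every
  dimension}
\institute{}
\maketitle

\abstract{Gander and Lucero Lorca found one penalty value and one
discontinuous interpolation operator for which a two-level
block-Jacobi method for the 1D symmetric interior penalty
discretization of the Poisson equation has, in Fourier analysis, only
the eigenvalues $0$ and $\pm0.19732$. They asked whether such
clustering is possible in 2D. We answer this for tensor product linear
elements on uniform meshes, in any dimension $d$ and for any penalty
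$\delta_0>1$. We keep their single smoothing step, the Galerkin coarse
operator and the coarsening factor $2^d$. An interpolation acting on
patches with a fixed, sufficiently large number of cells leaves at
most $2^d$ distinct eigenvalues on the complement of the coarse space,
while on fine meshes every interpolation leaves at least $2^d-1$. In 1D
with Dirichlet conditions, an explicit nearest neighbor interpolation
makes the iteration nilpotent. For $d\ge2$, every interpolation acting
within single coarse cells produces at least $1/(8h)$ distinct
eigenvalues. On periodic meshes, a translation invariant stencil of
any width cannot cluster the spectrum if $d\ge3$. It can if $d=2$ and
$\delta_0\ge5/2$, but we do not prove that this stencil is local.}

\section{Clustering Interpolation for a Model Problem}

In a Galerkin two-level method, the interpolation operator decides
which errors are left to the smoother. For discontinuous Galerkin (DG)
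discretizations \cite{Arnold}, one usually takes the embedding of the
coarse space into the fine one, and the resulting solvers have been
studied by Local Fourier Analysis (LFA) in \cite{Hemker,GL20}. Gander
and Lucero Lorca \cite{GL21} allowed the interpolant to jump at the
midpoint of each coarse cell. For linear elements in 1D they tuned this
jump, the relaxation parameter and the penalty
($\delta_0\approx1.51698$) so that the symbol of the iteration operator
has the eigenvalues $0$ and $\pm0.19732$, independently of the
frequency. A Krylov method then terminates after a fixed number of
steps. The tensor product of their operator did not cluster the
spectrum in 2D, and they left open whether another operator does. Is
clustering tied to one dimension and to one value of the penalty?

The closest later result is due to Lucero Lorca, McCoid and Outrata
\cite{LMO}. With ideal interpolation, a two-block Jacobi smoother, and
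$s$ tuned steps of both pre- and postsmoothing, they obtain the two
eigenvalues $0$ and $1/(2s+1)^2$ for a large class of matrices. For a
checkerboard splitting of the cells, this gives sparse clustering
operators in any dimension. It does however keep half of the unknowns
on the coarse level, and it needs at least two smoothing steps. Two
Jacobi weights also give an exact solver for 1D finite differences
\cite{Kaya}. Coarse spaces made of eigenvectors minimize the energy
norm of the iteration operator \cite{Brannick}, and Ciaramella and
Vanzan \cite{CV} showed that mixing eigenvectors can lower its spectral
radius further. We also mix eigenvectors, but locally, and in order to
prescribe the whole spectrum.

We consider the symmetric interior penalty (SIPG) discretization of the
Poisson equation on the unit cube in $\mathbb{R}^d$. There are $J^d$
cells of size $h=1/J$, with $J\ge4$ even, and tensor product linear
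elements give $N=(2J)^d$ unknowns. Up to a scalar factor, the matrix is
\begin{equation}\label{eq:A}
  A=\sum_{i=1}^d B\otimes\dots\otimes
  \underbrace{K}_{\text{position }i}\otimes\dots\otimes B,
\end{equation}
where $B=I_J\otimes B_1$, and $K$ is block tridiagonal with block rows
$(K_+\T,\ \delta_0I,\ K_+)$,
\[
  B_1=\frac16\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
  K_+=\begin{pmatrix}-\frac12&0\\1-\delta_0&-\frac12\end{pmatrix},
  \qquad \delta_0>1 .
\]
For periodic boundary conditions, $K$ is block circulant. For Dirichlet
conditions we set the exterior values to zero as in \cite{GL20}, so
that $K$ is block Toeplitz. The symbol of $K$ has the eigenvalues
$1-\cos\theta$ and $2\delta_0-1-\cos\theta$. Hence $A$ is positive
definite in the Dirichlet case, and in the periodic case it is
semidefinite with the constants as its kernel.

The solver is that of \cite{GL21}. Let $D$ be the cell block diagonal
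of $A$, let $P\in\mathbb{R}^{N\times N_c}$ have full column rank, and
put $R=2^{-d}P\T$ and $A_0=RAP$. One block-Jacobi step with relaxation
parameter $\alpha\neq0$, followed by the coarse correction, defines a
preconditioner $M^{-1}$ with iteration operator
\[
  E=I-M^{-1}A=(I-PA_0^{-1}RA)(I-\alpha D^{-1}A).
\]
In the periodic case we require $\ran P$ to contain the constants,
consider errors modulo constants, and read $A^{-1}$ and $A_0^{-1}$ as
pseudoinverses. \emph{Standard coarsening} means $N_c=N/2^d$, the
dimension of the DG space for the mesh size $2h$.

For an even divisor $m$ of $J$, we split the mesh into cubic
\emph{patches} of $m^d$ cells. We call $P$ \emph{$m$-local} if each of
its columns is supported in one patch. On a periodic mesh with standard
coarsening, we call $P$ \emph{shift-invariant} if it commutes with the
translations by $2h$ in all coordinate directions. The operators in
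\cite{GL21} are both $2$-local and shift-invariant.

Our main result, Theorem~\ref{thm:patch}, gives an $m$-local operator
with standard coarsening that clusters the spectrum for any $d$ and any
$\delta_0>1$, with $m$ depending only on $d$.
Theorem~\ref{thm:lower} shows that its number of clusters is within one
of the minimum. Theorems~\ref{thm:lower} and~\ref{thm:shift} also
explain why it must differ from the operators of \cite{GL21}: one has
to give up $2$-locality when $d\ge2$, and shift-invariance when
$d\ge3$.

\section{Study of the spectrum by interlacing}

After a coarse correction the residual lies in $W:=\ker P\T$, which is
contained in $\ran A$. We call $\mu$ a \emph{Ritz value} of $P$ if there
is a nonzero $w\in W$ with
\begin{equation}\label{eq:ritz}
  z\T D^{-1}w=\mu\,z\T A^{-1}w\qquad\text{for all }z\in W .
\end{equation}
Both forms are positive definite on $W$, so there are $N-N_c$ positive
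Ritz values, counted with multiplicity. They belong to the compression
to $W$ of $AD^{-1}$, which is self-adjoint in the $A^{-1}$ inner product
on $\ran A$. Changing the sign of the unknowns on a checkerboard of cells
transforms $A$ into $2D-A$. Hence $A\le2D$, and all Ritz values lie in
$(0,2]$.

We write $\Sigma(P)$ for the set of Ritz values and $k(P)$ for its
cardinality, the \emph{number of clusters}. The following reduction is
standard, and it holds for any symmetric positive definite $A$ and $D$
as well.

\begin{lemma}\label{lem:ritz}
On the $A$-orthogonal complement of $\ran P$, the operator $E$ has the
eigenvalues $1-\alpha\mu$ with $\mu\in\Sigma(P)$, and on the whole space
\[
  E\prod_{\mu\in\Sigma(P)}\bigl(E-(1-\alpha\mu)I\bigr)=0 .
\]
In exact arithmetic, preconditioned GMRES thus terminates after at most
$k(P)+1$ steps. Moreover, the multiplicity of a Ritz value $\mu$ is at
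most $\dim\ker(A-\mu C)$, where $C:=D-DP(P\T DP)^{-1}P\T D$.
\end{lemma}

\begin{proof}
We have $AE=FA$ with $F=(I-APA_0^{-1}R)(I-\alpha AD^{-1})$. Since
$\ran(RA)=\ran A_0$, the operator $F$ maps $\ran A$ into $W$. For
$z,w\in W$, the identity $z\T P=0$ gives
\[
  z\T A^{-1}Fw=z\T A^{-1}w-\alpha\,z\T D^{-1}w .
\]
So $F$ is diagonalizable on $W$, with eigenvalues $1-\alpha\mu$. This
proves the claims on $E$. The claim on GMRES follows because the
eigenvalues $1$ and $\alpha\mu$ of $M^{-1}A$ are nonzero.

Finally, \eqref{eq:ritz} says that $D^{-1}w-\mu v\in\ran P$, where
$v=A^{-1}w$. We apply $C$ and use $CP=0$ and $CD^{-1}w=w$ to get
$Av=\mu Cv$.
\end{proof}

To place the Ritz values we use the theorem of Fan and Pall
\cite{FanPall}. Let $T$ be self-adjoint on a real or complex inner
product space, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let
$0\le q<n$. Then $\mu_1\le\dots\le\mu_{n-q}$ are the eigenvalues of the
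compression of $T$ to some subspace of codimension $q$ if and only if
\begin{equation}\label{eq:interlace}
  \lambda_j\le\mu_j\le\lambda_{j+q},\qquad j=1,\dots,n-q .
\end{equation}
The \emph{gaps} of a finite set $\Sigma\subset\mathbb{R}$ are the
connected components of $\mathbb{R}\setminus\Sigma$, including the
unbounded ones.

\begin{lemma}\label{lem:gap}
The operator $T$ has a compression of codimension $q$ with spectrum
contained in $\Sigma$ if and only if each gap of $\Sigma$ contains at
most $q$ eigenvalues of $T$, counted with multiplicity.
\end{lemma}

\begin{proof}
The condition on the gaps says that every interval
$[\lambda_j,\lambda_{j+q}]$ meets $\Sigma$. It is necessary by
\eqref{eq:interlace}. If it holds, let $\mu_j$ be the smallest point of
$\Sigma$ with $\mu_j\ge\lambda_j$. These numbers are ordered and satisfy
\eqref{eq:interlace}.
\end{proof}

\section{Study of clustering in one dimension}

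We first show that all the clusters can be moved to zero, without
tuning the penalty. We order the odd cells before the even ones,
\[
  A=\begin{pmatrix}D_o&A_{oe}\\A_{eo}&D_e\end{pmatrix},\qquad
  S:=D_e-A_{eo}D_o^{-1}A_{oe}.
\]
Let $S=G\T G$ and $D_e=G_e\T G_e$ be the Cholesky factorizations. We add
the correction $X$ to the ideal interpolation operator and define
\begin{equation}\label{eq:Pnil}
  P:=\begin{pmatrix}-D_o^{-1}A_{oe}\\I+X\end{pmatrix},\qquad
  X:=G_e^{-1}G .
\end{equation}

\begin{theorem}\label{thm:nil}
Let $A$ be symmetric positive definite and block tridiagonal, with an
even number of diagonal blocks of equal size, one for each cell, and let
$D$ be its block diagonal. The operator \eqref{eq:Pnil} has rank $N/2$,
and it interpolates each fine cell from at most two adjacent coarse
cells. With $\alpha=1$, it gives $E^2=0$.
\end{theorem}

\begin{proof}
Since $S$ is block tridiagonal, $G$ and $X$ are block upper bidiagonal.
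The matrix $D_o^{-1}A_{oe}$ is block bidiagonal too, which gives the
sparsity. As $X$ is triangular with positive diagonal, $I+X$ is
invertible.

For $w=(w_o,w_e)$, put $y=w_e-A_{eo}D_o^{-1}w_o$. Block elimination
gives
\[
  w\T A^{-1}w=w_o\T D_o^{-1}w_o+y\T S^{-1}y .
\]
The condition $P\T w=0$ reads $y=-X\T w_e$, and $XS^{-1}X\T=D_e^{-1}$.
Hence $w\T A^{-1}w=w\T D^{-1}w$ on $W$. Thus $\Sigma(P)=\{1\}$, and
Lemma~\ref{lem:ritz} gives $E^2=0$.
\end{proof}

Two stationary iterations therefore solve the 1D Dirichlet problem
exactly. The theorem covers any polynomial degree, mesh, coefficient and
penalty for which the SIPG matrix is positive definite. The coarse
operator is also explicit: $X\T D_eX=S$ gives
$A_0=S+\frac12(SX+X\T S)$.

The sparsity pattern of \cite{GL21} also permits clustering for every
penalty, if we drop the reflection symmetry of the stencil. On each
coarse cell we use the block
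\begin{equation}\label{eq:Pcell}
  \begin{pmatrix}1&0\\c_-&1-c_-\\c_+&1-c_+\\0&1\end{pmatrix},\qquad
  c_\pm=\frac{r\pm1}{4\delta_0-2},\qquad
  r=\bigl(\sqrt{\delta_0}-\sqrt{\delta_0-1}\bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:cell}
For the periodic problem \eqref{eq:A} with $d=1$ and any $\delta_0>1$,
the operator \eqref{eq:Pcell} has $k(P)\le4$. All its Ritz values,
except for the two belonging to the zero frequency, equal
$1\pm(1-1/\delta_0)^{3/2}$.
\end{theorem}

\begin{proof}
We have $r+1/r=4\delta_0-2$, that is, $\delta_0=(1+r)^2/(4r)$. The
columns of \eqref{eq:Pcell} span the same space as $(1,1,1,1)$ and
$(1,-r,r,-r^2)$. Its orthogonal complement has the orthogonal basis
\[
  \Bigl(r,\frac{1-r}2,-\frac{1+r}2,0\Bigr),\qquad
  \Bigl(0,-\frac{1+r}2,\frac{r-1}2,1\Bigr),
\]
with squared norms $(1+3r^2)/2$ and $(3+r^2)/2$. Let $y_{2i}$ and
$y_{2i+1}$ be the coefficients of $w\in W$ in this basis on the coarse
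cell between the nodes $2i$ and $2i+2$.

Let $w_j^-$ and $w_j^+$ be the values to the left and right of node $j$,
and let $Z$ be the cyclic shift, $Ze_j=e_{j+1}$. On the sums $a=w^++w^-$
and on the jumps $b=w^+-w^-$, the matrix $K$ acts as
\[
  \tfrac12(I-Z)(I-Z)\T\qquad\text{and}\qquad
  \tfrac1{2r}(rI-Z)(rI-Z)\T ,
\]
respectively. For $w\in W$ we find $a=(I-Z)\tilde y$ and $b=(rI-Z)y$,
where $\tilde y_{2i}=ry_{2i}$ and $\tilde y_{2i+1}=-y_{2i+1}$.
Since $w\mapsto(a,b)/\sqrt2$ is orthogonal,
\begin{align*}
  w\T A^{-1}w&=r(1+r)\sum_iy_{2i}^2+(1+r)\sum_iy_{2i+1}^2
    -\frac1J\Bigl(\sum_j\tilde y_j\Bigr)^2,\\
  w\T D^{-1}w&=\frac{1+3r^2}{2\delta_0}\sum_iy_{2i}^2
    +\frac{3+r^2}{2\delta_0}\sum_iy_{2i+1}^2 .
\end{align*}
Every $y$ with zero sum that is supported on the even indices, or on the
odd ones, is thus an eigenvector. The respective Ritz values are
\[
  \frac{2(1+3r^2)}{(1+r)^3}=1+\Bigl(\frac{1-r}{1+r}\Bigr)^3,\qquad
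  \frac{2r(3+r^2)}{(1+r)^3}=1-\Bigl(\frac{1-r}{1+r}\Bigr)^3 .
\]
This accounts for $J-2$ of the $J$ Ritz values, and
$(1-r)^2/(1+r)^2=1-1/\delta_0$.
\end{proof}

With $\alpha=1$, the convergence factor at the nonzero frequencies is
$(1-1/\delta_0)^{3/2}$, for example $0.19245$ for $\delta_0=3/2$. This
is not the spectral radius of the periodic problem, since one of the two
remaining Ritz values is larger than the clustered ones.
Theorem~\ref{thm:nil} has no such exception.

\section{Study of clustering in any dimension}

A patch carries $n=(2m)^d$ fine unknowns and, with standard coarsening,
$n_c=m^d$ coarse ones. Its \emph{inner} cells are those that do not touch
its boundary, and they carry $n_0=(2m-4)^d$ unknowns. We put
\begin{equation}\label{eq:counts}
  n_b:=n-n_0\le\frac{2d}{m}\,n,\qquad q:=n_c-n_b .
\end{equation}
As in static condensation and component mode synthesis \cite{HL}, we
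spend $n_b$ coarse unknowns on functions that are discrete harmonic in
the inner cells, which decouples the patches. The other $q$ are used to
cluster the local spectrum.

\begin{theorem}\label{thm:patch}
Consider \eqref{eq:A} with any $d\ge1$ and $\delta_0>1$, and with
Dirichlet or periodic conditions. Let $m\ge2d\,2^d$ be an even divisor
of $J$. There is an $m$-local $P$ with standard coarsening such that
\[
  k(P)\le\frac{n_0}{q+1},\qquad\text{and}\qquad
  k(P)\le2^d\quad\text{if }m\ge2d\,4^d .
\]
The operator $P$ has the same block on every patch, and neither this
block nor $\Sigma(P)$ depends on $J$.
\end{theorem}

\begin{proof}
By \eqref{eq:counts} we have $q\ge0$. For a patch $\omega$, let
$V_\omega$ be the space of vectors supported in its inner cells. The form
$u\T Av$ is an inner product on $V_\omega$. We define a self-adjoint
operator $T$ on $V_\omega$ by
\begin{equation}\label{eq:T}
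  u\T A\,Tv=(Au)\T D^{-1}(Av),\qquad u,v\in V_\omega .
\end{equation}
Since $A$ couples only cells with a common face, $Av$ is supported in
$\omega$ for $v\in V_\omega$. Hence $T$ is the same on all patches and
for all $J$.

Let $\lambda_1\le\dots\le\lambda_{n_0}$ be the eigenvalues of $T$, and
set
\[
  \Sigma:=\{\lambda_{j(q+1)}:\ 1\le j\le n_0/(q+1)\}.
\]
Each gap of $\Sigma$ contains at most $q$ eigenvalues. By
Lemma~\ref{lem:gap}, there is a subspace $U_\omega\subset V_\omega$ of
dimension $n_0-q=n-n_c$ on which the compression of $T$ has its spectrum
in $\Sigma$. We choose the same subspace on each patch. As the columns of
$P$ on $\omega$, we take a basis of the Euclidean orthogonal complement of
$AU_\omega$ among the vectors supported in $\omega$. There are $n_c$ such
columns, and
\[
  W=\bigoplus_\omega AU_\omega .
\]
In particular $W\subset\ran A$, so $\ran P$ contains the constants in
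the periodic case.

For $u\in U_\omega$ and $v\in U_{\omega'}$, the two forms in
\eqref{eq:ritz}, evaluated at $Au$ and $Av$, are $(Au)\T D^{-1}(Av)$ and
$u\T Av$. If $\omega\ne\omega'$, both vanish because the supports are
disjoint. If $\omega=\omega'$, they define the compression of $T$ to
$U_\omega$. Therefore $\Sigma(P)$ is the spectrum of this compression,
and $\Sigma(P)\subset\Sigma$.

Finally, let $m\ge2d\,4^d$. Then $2^dn_b\le n_c$ by \eqref{eq:counts},
and so $(2^d+1)q\ge2^dn_c-n_b=n_0$. This gives $n_0/(q+1)<2^d+1$.
\end{proof}

The coarse operator couples only patches with a common face. With
$\alpha=2/(\min\Sigma(P)+\max\Sigma(P))$, the stationary iteration has a
spectral radius that is less than one and independent of $h$. In 2D, the
widths $m=16$, $24$, $32$ and $64$ give at most $46$, $9$, $6$ and $4$
clusters. For $m=64$, GMRES thus terminates after at most five steps.

The proof carries over to the Dirichlet problem with elements of degree
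$p$ and a coercive penalty. One takes for $V_\omega$ the functions
supported in $\omega$ whose values and normal derivatives vanish on
$\partial\omega$. Then $n=((p+1)m)^d$, $n_0=((p+1)m-4)^d$ and
$n_c=n/2^d$, and the conditions on $m$ become conditions on $(p+1)m/2$.

The patches need not be identical either, so clustering survives where
Fourier analysis is not available. We call the set of cells with a given
index in the direction $x_1$ a \emph{slab}.

\begin{theorem}\label{thm:rough}
Let $A$ be any symmetric positive definite matrix with $2^d$ unknowns per
cell of the nonperiodic mesh, coupling only cells with a common face, and
let $D$ be its cell block diagonal. Assume that for all neighbors
$\kappa,\kappa'$ in the direction $x_1$, the singular values of
$D_\kappa^{-1/2}A_{\kappa\kappa'}D_{\kappa'}^{-1/2}$ are at least
$\eta>0$. Let $m\ge(4d+1)2^d$ be an even divisor of $J$. Then there is an
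$m$-local $P$ with standard coarsening such that $\Sigma(P)$ lies in a
finite subset of $(0,\infty)$ that depends only on $d$, $m$ and $\eta$.
\end{theorem}

\begin{proof}
Replacing $A$ by $D^{-1/2}AD^{-1/2}$ and $P$ by $D^{1/2}P$, we may assume
$D=I$. Let $\mathcal{K}$ be the set of symmetric matrices $Y$ on one patch
that satisfy $0\le Y\le2I$, couple only cells with a common face, and
whose coupling blocks in the direction $x_1$ have singular values at least
$\eta$. This set is compact. It contains the principal submatrix
$A_\omega$ of every patch, where $A_\omega\le2I$ follows from the
checkerboard argument.

An eigenvector of $Y\in\mathcal{K}$ that vanishes on the first slab of the
patch vanishes successively on all the others. The multiplicities of $Y$
are thus at most $n/m$. By compactness, there is an $\varepsilon>0$ with
\[
  \lambda_{j+n/m}(Y)-\lambda_j(Y)\ge\varepsilon
  \qquad\text{for all $Y\in\mathcal{K}$ and }1\le j\le n-n/m .
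\]
Each gap of $\Sigma:=\{\varepsilon,2\varepsilon,\dots,
\lceil2/\varepsilon\rceil\varepsilon\}$ then contains at most $n/m$
eigenvalues of $A_\omega$.

The operator $T$ in \eqref{eq:T} is the compression of $A_\omega$ to
$V_\omega$ in the $A_\omega$ inner product, and $V_\omega$ has
codimension $n_b$. By \eqref{eq:interlace}, each gap contains at most
$n/m+n_b$ eigenvalues of $T$. This is at most $q$, since
$n/m+2n_b\le(4d+1)n/m\le n_c$. We now choose $U_\omega$ on each patch by
Lemma~\ref{lem:gap}, and conclude as in Theorem~\ref{thm:patch}.
\end{proof}

An example is SIPG for $-\nabla\cdot(a\nabla u)=f$ with Dirichlet
conditions, a bounded coercive penalty parameter, and any cellwise constant
coefficient $a$ between two positive bounds. Here $A_{\kappa\kappa'}$ is
the Kronecker product of the face mass matrix with a triangular matrix
whose diagonal is $(-a_\kappa/2,-a_{\kappa'}/2)$. So $\eta$ depends only
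on $d$ and on the bounds for $a$ and the penalty.

We next ask how many clusters, and how wide a patch, are really needed.
Bounding multiplicities through the values on a boundary layer is a
familiar device for difference operators, see \cite{DS}. We combine it
with a count of polynomial degrees.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:A} with $\delta_0>1$ and Dirichlet or periodic
conditions.
\begin{enumerate}
\item Every $P$ satisfies $k(P)\ge(N-N_c)/(N_c+2N/J)$. With standard
  coarsening and $J\ge2\cdot4^d$, this gives $k(P)\ge2^d-1$.
\item Every $m$-local $P$, even with different blocks on different
  patches, satisfies
  \[
    k(P)\ge\frac J2\Bigl(\frac1m-\frac{N_c}N\Bigr).
  \]
  With standard coarsening, a mesh independent number of clusters thus
  requires $m\ge2^d$. For $m=2$ and $d\ge2$, we have $k(P)\ge J/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
We partition vectors and matrices into the $J$ slabs, each of which has
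$N/J$ unknowns. For a matrix $Y$, let $\widetilde Y$ be the submatrix with
the blocks $\widetilde Y_{jl}=Y_{j,l+1}$, $1\le j,l\le J-2$. A vector in
$\ker Y$ that vanishes on the slabs $1$ and $J$ gives a vector in
$\ker\widetilde Y$. Hence
\begin{equation}\label{eq:kernel}
  \dim\ker Y\le2N/J+\dim\ker\widetilde Y .
\end{equation}
For both boundary conditions, $\widetilde A$ is block lower triangular,
with the invertible diagonal blocks $K_+\otimes B\otimes\dots\otimes B$.

For the first claim, note that $\widetilde D$ is strictly block lower
triangular. So $\widetilde A-\mu\widetilde D$ is invertible for every
$\mu$, and $\dim\ker(A-\mu D)\le2N/J$. Since $D-C$ has rank $N_c$,
Lemma~\ref{lem:ritz} bounds each multiplicity by $N_c+2N/J$. The
multiplicities add up to $N-N_c$, which gives the inequality. For
$N_c=N/2^d$ it reads $k(P)\ge(2^d-1)/(1+2^{d+1}/J)$, and this exceeds
$2^d-2$ when $J\ge2\cdot4^d$.

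For the second claim, $C$ is block diagonal with respect to the patches.
Hence $\widetilde C_{jl}=0$ whenever a multiple of $m$ lies in $[j,l]$. We
group the indices $1,\dots,J-2$ into the single multiples of $m$ and the
runs of indices between them. The matrix $\widetilde A-\mu\widetilde C$ is
block lower triangular for this grouping, and its diagonal blocks at the
multiples of $m$ do not depend on $\mu$. The polynomial
\[
  \Phi(\mu):=\det(\widetilde A-\mu\widetilde C)
\]
therefore has degree at most $(J-J/m)N/J=N-N/m$, and $\Phi(0)\ne0$. At any
$\mu$, the dimension of $\ker(\widetilde A-\mu\widetilde C)$ is at most
the order of vanishing of $\Phi$. Summing \eqref{eq:kernel} over the Ritz
values and using Lemma~\ref{lem:ritz}, we obtain
\[
  N-N_c\le k(P)\,\frac{2N}J+N-\frac Nm ,
\]
which is the claimed inequality.
\end{proof}

The loss of clustering observed in 2D in \cite{GL21} can therefore not be
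repaired by other weights in the same sparsity pattern, by another penalty
$\delta_0>1$, or by another $\alpha$. Theorems~\ref{thm:patch}
and~\ref{thm:lower} determine the smallest patch width that allows
clustering up to a factor of $2d$.

\section{Study of shift-invariant operators by Local Fourier Analysis}

One could instead keep a single stencil and make it wider. We thus consider
shift-invariant operators on periodic meshes, allowing the stencil to cover
the whole mesh and to depend on $J$.

Put $\beta=\delta_0-1$. The symbol of $K$ is
$\widehat K(\theta)=\delta_0I+K_+e^{i\theta}+K_+\T e^{-i\theta}$. In the
basis $(1,1)/\sqrt2$, $i(1,-1)/\sqrt2$ we have
$B_1=\diag(\frac12,\frac16)$. With $\nu=\delta_0(1-\lambda)$ and
$\xi=\cos\theta$, the matrix
$\frac12B_1^{-1/2}(\widehat K(\theta)-\lambda\delta_0I)B_1^{-1/2}$ becomes
\[
  H(\theta,\nu)=\begin{pmatrix}
    \nu-(1+\beta)\xi&\sqrt3\,\beta\sin\theta\\
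    \sqrt3\,\beta\sin\theta&3\nu-3(1-\beta)\xi\end{pmatrix}.
\]
Its eigenvalues $\tau_-\le\tau_+$ are the zeros of
\begin{equation}\label{eq:char}
  f(\tau)=\tau^2+\bigl((4-2\beta)\xi-4\nu\bigr)\tau
    +3(\xi-\nu)^2-3\beta^2 .
\end{equation}
For $\boldsymbol\theta=(\theta_1,\dots,\theta_d)$, the symbol
$\widehat A(\boldsymbol\theta)-\lambda\widehat D$ is congruent to the
Kronecker sum of the matrices $H(\theta_i,\nu)$. Hence the numbers of
eigenvalues of $\widehat D^{-1}\widehat A(\boldsymbol\theta)$ below and at
$\lambda$ are the numbers of negative and of zero values among the $2^d$
sums
\begin{equation}\label{eq:sums}
  \tau_\pm(\theta_1,\nu)+\dots+\tau_\pm(\theta_d,\nu).
\end{equation}

A shift-invariant $P$ couples the $2^d$ harmonics
$\boldsymbol\theta+\pi\{0,1\}^d$. Their modes span a space of dimension
$4^d$, which we call the \emph{block} of $\boldsymbol\theta$. The
\emph{eigenvalues of the block} are those of $\widehat D^{-1}\widehat A$ at
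all its harmonics. The problem \eqref{eq:ritz} splits over the blocks. In
each block other than that of $\boldsymbol\theta=0$, it is a compression of
$AD^{-1}$ of codimension $2^d$.

\begin{theorem}\label{thm:shift}
Consider \eqref{eq:A} with periodic conditions.
\begin{enumerate}
\item If $d=2$ and $\delta_0\ge5/2$, then for every even $J\ge4$ there is
  a real shift-invariant $P$ with
  $\Sigma(P)\subset\{2/\delta_0,\,1,\,2-2/\delta_0\}$. With $\alpha=1$,
  the spectrum of $E$ is contained in $\{0,\pm(1-2/\delta_0)\}$.
\item If $d\ge3$ and $\delta_0>1$ is fixed, then $k(P_J)\to\infty$ as
  $J\to\infty$, for every family of shift-invariant operators $P_J$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim we have $\beta\ge3/2$. We take $\lambda=2/\delta_0$,
that is, $\nu=\beta-1$, and locate $\tau_\pm$ using \eqref{eq:char}.
\begin{itemize}
\item Since $|\xi-\nu|\le\beta$, we have $f(0)\le0$, and so $\tau_-\le0$.
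\item The value $f(2\beta)$ is convex in $\xi$. It is $0$ at $\xi=-1$, and
  $-(2+2\beta)(4\beta-6)\le0$ at $\xi=1$. Hence $f(2\beta)\le0$ and
  $\tau_+\ge2\beta$.
\item We have $f(-2\beta)\ge\beta(9\beta-8-4|\beta-2|)>0$. As
  $\tau_+>-2\beta$, this gives $\tau_->-2\beta$.
\end{itemize}
Exactly one of the four sums \eqref{eq:sums} is thus nonpositive, and each
block has exactly four eigenvalues in $[0,2/\delta_0]$. Its sixteen
eigenvalues are symmetric about $1$, because
$\widehat A(\boldsymbol\theta+(\pi,\pi))
=2\widehat D-\widehat A(\boldsymbol\theta)$. Each gap of
$\Sigma=\{2/\delta_0,1,2-2/\delta_0\}$ therefore contains at most four of
them. In every block except that of $\boldsymbol\theta=0$,
Lemma~\ref{lem:gap} provides a subspace of dimension $12$ with Ritz values
in $\Sigma$.

In the block of $\boldsymbol\theta=0$, we need a subspace of codimension
three in the $15$-dimensional range of $A$. Since
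$H(\pi,\beta-1)=\diag(2\beta,0)$, the harmonic $(\pi,\pi)$ has the
eigenvalue $2/\delta_0$. Since $H(\pi,0)=-H(0,0)$, the harmonic $(0,\pi)$
has the eigenvalue $1$ at least twice. So this block has at most three
eigenvalues below $2/\delta_0$, and at most $7-4=3$ in $(2/\delta_0,1)$. By
symmetry the same holds for the other two gaps, and Lemma~\ref{lem:gap}
applies with $q=3$.

We choose complex conjugate subspaces in conjugate blocks, and real ones in
self-conjugate blocks. Bases of their orthogonal complements, chosen in the
same way, form the symbol of a real shift-invariant $P$ with
$\Sigma(P)\subset\Sigma$.

For the second claim, consider $\boldsymbol\theta^*=(\pi/2,\dots,\pi/2)$.
At all its harmonics, $\xi=0$ in every direction, and
$\tau_\pm=2\nu\pm\sqrt{\nu^2+3\beta^2}$. The $d$ sums \eqref{eq:sums} with
exactly one plus sign all equal
\[
  2d\nu-(d-2)\sqrt{\nu^2+3\beta^2},
\]
which vanishes for some $\nu>0$. The corresponding $\lambda^*$ is an
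eigenvalue of the block of $\boldsymbol\theta^*$ with multiplicity at least
$d\,2^d$. On the other hand,
$\det(\widehat A(\boldsymbol\theta)-\lambda^*\widehat D)$ is a
trigonometric polynomial whose leading coefficient in $e^{i\theta_1}$ is
$\det(K_+\otimes B_1\otimes\dots\otimes B_1)\ne0$. For a dense set of
$\boldsymbol\theta$, the number $\lambda^*$ is thus not an eigenvalue of the
block.

Suppose that $k(P_J)$ is bounded along a sequence $J\to\infty$. Along a
subsequence, the sets $\Sigma(P_J)\subset[0,2]$ converge in the Hausdorff
distance to a finite set $\Sigma$. Choose an open interval around
$\lambda^*$ that contains no point of $\Sigma\setminus\{\lambda^*\}$. For a
suitable $\boldsymbol\theta$ close to $\boldsymbol\theta^*$, the block has
at least $d\,2^d$ eigenvalues in this interval, none of them equal to
$\lambda^*$. At least $d\,2^{d-1}>2^d$ of them lie on the same side of
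$\lambda^*$, and hence in the interior of a compact interval $\mathcal{I}$
disjoint from $\Sigma$.

For large $J$ in the subsequence, $\mathcal{I}$ is disjoint from
$\Sigma(P_J)$. It also still contains more than $2^d$ eigenvalues of the
block of the mesh frequency closest to $\boldsymbol\theta$. This contradicts
Lemma~\ref{lem:gap} with $q=2^d$.
\end{proof}

For $\delta_0=5/2$, the first part gives a spectrum contained in
$\{0,\pm\frac15\}$ in 2D. By Theorem~\ref{thm:lower}, three clusters is the
smallest possible number once $J\ge32$.

\section{Conclusion}

Clustering by interpolation is tied neither to one dimension nor to a
special penalty. For the model problem with any $\delta_0>1$, one
block-Jacobi step and a patchwise interpolation with standard coarsening
make GMRES terminate after at most $2^d+1$ steps, once the patches are
$2d\,4^d$ cells wide. The number of clusters is within one of the minimum
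over all interpolation operators on fine meshes, and a mesh independent
number can also be reached for rough coefficients of bounded contrast. In 1D
with Dirichlet conditions, a nearest neighbor stencil reduces the spectral
radius to zero. For linear elements, an interpolation within single coarse
cells can cluster the spectrum only in 1D, and a shift-invariant one only
for $d\le2$.

These statements concern exact arithmetic and an exact coarse solve. The
patch operators have large dense blocks, and we have not tested their
efficiency numerically. Two questions remain open. We do not know whether a
shift-invariant operator with a stencil of bounded width can cluster the
spectrum in 2D, since the one in Theorem~\ref{thm:shift} is not shown to be
local. We also do not know whether, for $d\ge2$, a local operator can attain
the lower bound of $2^d-1$ clusters.

\end{document}
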